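\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CG}{\mathcal{CG}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\newcommand{\MBU}{\ax{MBU$^-$}}
\newcommand{\IUM}{\ax{IUM$^+$}}
\newcommand{\UDM}{\ax{UDM$_{md}$}}
\newcommand{\DMU}{\ax{DMU$_{md}^-$}}

\begin{document}
\title{\bf Necessary players and short proofs of three axiomatizations of the Owen value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Owen value extends the Shapley value to games whose players are grouped into unions. He, Shan and Zhou (2025) gave three characterizations of it in which unions are compared only when they are highly mutually dependent. Two concern a fixed player set, and the third concerns variable player sets drawn from an infinite universe. We prove all three, with their axioms and domains unchanged, by one short argument. We take a counterexample with as few non-necessary players as possible, locate one such player by comparing two signs, and obtain a smaller counterexample by making that player necessary or deleting that player. The two characterizations without additivity are proved without unanimity games or Harsanyi dividends.

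\bigskip
\noindent{\bf Keywords}: TU-game; coalition structure; Owen value; necessary player; highly mutually dependent unions; marginality

\medskip
\noindent{\bf AMS subject classification:} 91A12

\noindent{\bf JEL classification:} C71
\end{abstract}

\section{Introduction}

Players often bargain as members of groups, such as parties or trade associations. Games with coalition structure \citep{AD} record these groups as a partition of the players into unions. \citet{Owen} adapted the Shapley value \citep{Shapley} to this model. His axioms are efficiency, additivity, the null player property, and symmetry both within and between unions. \citet{KY} showed that the marginality axiom of \citet{Young} can take the place of additivity and the null player property.

\citet{HSZ} weakened symmetry between unions. They compare two unions only if every member of one is mutually dependent with every member of the other. They obtained three characterizations, based respectively on invariance across games, a strengthened marginality axiom, and differential marginality. Their proofs are the only ones we know. The first passes through two auxiliary unanimity games, computes the payoffs in the last, and carries them back. The other two are separate inductions, with case distinctions, on the number of non-zero Harsanyi dividends, as in \citet{Young}. The second proof also uses a chain of two auxiliary games. These need not have fewer non-zero dividends than the given game, so their payoffs have to be determined by further arguments.

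The aim of this paper is to give a simpler proof of all three theorems. We count the players who are not necessary, instead of the dividends. By this measure every game to which we reduce is smaller than the given one, so its payoffs never have to be computed. The treatment of symmetry is common to the three theorems and amounts to comparing two signs (Lemma \ref{lem:sign}). Each proof then ends with a change in the role of a single player.

Several ingredients come from earlier work. \citet{Pinter} proved Young's theorem without dividends, by enlarging a set of symmetric players one at a time while preserving the marginal contributions of the newcomer. Lemma \ref{lem:min} adapts this scheme to necessary players, for whom the enlargement is a single subtraction. Restricting equal treatment to necessary players was studied by \citet{BN}. Two devices are taken from \citet{HSZ}: enlarging coalitions inside the unions to which a given player does not belong, and adding a null player from outside the game. None of the results of these three papers is assumed.

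Section \ref{sec:pre} fixes the notation. Section \ref{sec:ax} states the axioms of He, Shan and Zhou and proves the three theorems. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{TU-games}

Player sets are the non-empty finite subsets $N$ of an infinite universe $\mathcal U$. A \emph{TU-game} on $N$ is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Its restrictions to smaller player sets are also written $v$. For $\emptyset\ne T\subseteq N$, the \emph{unanimity game} $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. These games span the space of all games on $N$ \citep{Shapley}.

The \emph{marginal contribution} of $i$ to $S\subseteq N\setminus\{i\}$ is $v(S\cup\{i\})-v(S)$. Player $i$ is \emph{null} if all these contributions vanish, and \emph{necessary} if $v(S)=0$ whenever $i\notin S$. Distinct players $i,j$ are \emph{symmetric} if their marginal contributions to each $S\subseteq N\setminus\{i,j\}$ are equal, and \emph{mutually dependent} \citep{NR} if these contributions are all zero. Thus necessary players are pairwise mutually dependent, and mutual dependence implies symmetry.

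For a player $h\in N$, define the game $v^h$ on $N$ by
\[
v^h(S)=v(S)-v(S\setminus\{h\}).
\]

\begin{observation}\label{ob:vh}
Player $h$ is necessary in $v^h$ and has the same marginal contributions in $v^h$ as in $v$. Every necessary player of $v$ is necessary in $v^h$.
\end{observation}

Indeed, if $h\notin S$, then $v^h(S)=0$ and $v^h(S\cup\{h\})=v(S\cup\{h\})-v(S)$. If $S$ omits a necessary player of $v$, then both terms of $v^h(S)$ vanish.

\subsection{CS-games and the Owen value}

A \emph{CS-game} $(N,v,\B)$ consists of a game $v$ on $N$ and a partition $\B$ of $N$ into \emph{unions}. The union of player $i$ is $B(i)$, and $\B_{|S}$ is the partition induced on $S$. We write $\CG^N$ for the class of CS-games on $N$ and $\CG$ for the class of all CS-games.

The \emph{quotient game} has the unions as its players, and gives $\mathcal R\subseteq\B$ the worth $v(\bigcup_{B\in\mathcal R}B)$. Unions are called null, symmetric or mutually dependent if they are so in the quotient game. Distinct unions $B,C$ are \emph{highly mutually dependent} in $v$ if $i$ and $j$ are mutually dependent in $v$ for all $i\in B$ and $j\in C$.

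A \emph{value} $\varphi$ assigns a vector $\varphi(N,v,\B)\in\mathbb R^N$ to each CS-game in its domain. We write $\varphi(v)$ when $N$ and $\B$ are understood, and put $\varphi_B(v)=\sum_{i\in B}\varphi_i(v)$.

Call an ordering of $N$ \emph{admissible} if the members of each union are consecutive in it. The \emph{Owen value} \citep{Owen} is
\begin{equation}\label{eq:owen}
Ow_i(N,v,\B)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\big[v(P_i^\pi\cup\{i\})-v(P_i^\pi)\big],
\end{equation}
where $\Pi$ is the set of admissible orderings and $P_i^\pi$ is the set of predecessors of $i$ in $\pi$.

In all axioms, $(N,v,\B)$ and $(N,w,\B)$ range over the domain of $\varphi$.

\medskip
\emph{Efficiency} (\ax{E}). $\varphi_N(v)=v(N)$.

\emph{Additivity} (\ax{A}). $\varphi(v+w)=\varphi(v)+\varphi(w)$.

\emph{Null player property} (\ax{N}). If $i$ is null in $v$, then $\varphi_i(v)=0$.

\emph{Null player out} (\ax{NPO}). If $h$ is null in $v$, then $\varphi_i(N,v,\B)=\varphi_i(N\setminus\{h\},v,\B_{|N\setminus\{h\}})$ for $i\ne h$.

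\emph{Symmetry within unions} (\ax{SWU}). If $i,j$ share a union and are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

\emph{Symmetry between unions} (\ax{SBU}). If the unions $B,C$ are symmetric in $v$, then $\varphi_B(v)=\varphi_C(v)$.

\emph{Marginality} (\ax{M}). If $i$ is null in $v-w$, then $\varphi_i(v)=\varphi_i(w)$.

\emph{Differential marginality of mutually dependent players within unions} (\UDM). If $i,j$ share a union and are mutually dependent in $v-w$, then $\varphi_i(v)-\varphi_j(v)=\varphi_i(w)-\varphi_j(w)$.

\medskip
From \citet{Owen} we use only the elementary fact that $Ow$ satisfies \ax{E}, \ax{A}, \ax{N}, \ax{SWU} and \ax{SBU}. It satisfies \ax{M} by \eqref{eq:owen}. No uniqueness theorem is assumed.

\section{Axiomatizations of the Owen value}\label{sec:ax}

\subsection{The axioms of He, Shan and Zhou}

The next four axioms are due to \citet{HSZ}. A marginal contribution of $i$ to $S$ is an \emph{inter-unions marginal contribution} if every union other than $B(i)$ is contained in $S$ or disjoint from $S$.

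\medskip
\emph{Weak mutually dependent between unions} (\MBU). If $B,C$ are highly mutually dependent in $v$, then $\varphi_B(v)=\varphi_C(v)$.

\emph{Differential marginality of inter-mutually dependent unions} (\DMU). If $B,C$ are highly mutually dependent in $v-w$, then $\varphi_B(v)-\varphi_B(w)=\varphi_C(v)-\varphi_C(w)$.

\emph{Super inter-unions marginality} (\IUM). If each inter-unions marginal contribution of $i$ is the same in $v$ and $w$, then $\varphi_i(v)=\varphi_i(w)$.

\emph{Invariance across games} (\ax{IAG}). Suppose that $v(N)=w(N)$, that $v$ and $w$ have the same non-null unions, and that these are pairwise mutually dependent in each game. If a union $B$ has the same non-null members in $v$ and $w$, and these are pairwise mutually dependent in each game, then $\varphi_i(v)=\varphi_i(w)$ for all $i\in B$.

\medskip
Clearly \IUM{} implies \ax{M}. Also, \ax{SBU} implies \MBU. To see this, let $B,C$ be highly mutually dependent and let $S$ be disjoint from both. Adding the members of $B$ to $S$ one by one never changes the worth, because the members of $C$ are absent. Hence $v(S\cup B)=v(S)$, and likewise $v(S\cup C)=v(S)$, so $B$ and $C$ are symmetric.

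For uniqueness we need only the following consequence of \ax{SWU} and \MBU, which in particular holds for $Ow$.

\medskip
\emph{Equal treatment of necessary players} (\ax{ET}). Two necessary players in the same union get equal payoffs. Two unions consisting entirely of necessary players get equal total payoffs.

\subsection{Two lemmas}

Let $\varphi$ be a value on $\CG^N$ or on $\CG$, and put
\[
d=\varphi-Ow.
\]
Whenever we apply an axiom to $d$, we apply it to $\varphi$ and to $Ow$ and subtract. A \emph{counterexample} is a CS-game in the domain of $\varphi$ with $d(v)\ne0$. It is \emph{minimal} if no counterexample has fewer non-necessary players. If $\varphi\ne Ow$, then a minimal counterexample exists.

\begin{lemma}\label{lem:sign}
Let $\varphi$ satisfy \ax{E} and \ax{ET}. Let $(N,v,\B)$ be a counterexample in which $d_h(v)=0$ for every non-necessary player $h$. Then there are necessary players $i,j$ and a non-necessary player $k$ such that
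\[
d_i(v)\ne0,\qquad d_j(v)\ne0,\qquad B(i)\ne B(j)=B(k).
\]
\end{lemma}

\begin{proof}
By \ax{E}, the entries of $d(v)$ sum to zero, so $d_i(v)d_j(v)<0$ for some $i,j$. Both players are necessary by hypothesis, so $B(i)\ne B(j)$ by \ax{ET}. If both unions consisted of necessary players, \ax{ET} would give $|B(i)|\,d_i(v)=|B(j)|\,d_j(v)$, although the two sides have opposite signs. So one of the two unions, say $B(j)$, contains a non-necessary player $k$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $\varphi$ satisfy \ax{M}, and let $(N,v,\B)$ be a minimal counterexample. Then $d_h(v)=0$ for every non-necessary player $h$.
\end{lemma}

\begin{proof}
By Observation \ref{ob:vh}, $v^h$ has fewer non-necessary players than $v$, so $d(v^h)=0$. By the same observation and \ax{M}, $d_h(v)=d_h(v^h)$.
\end{proof}

\subsection{Axiomatizations}

The following are Theorems 1--3 of \citet{HSZ}. In the first, additivity lets us work with multiples of unanimity games.

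\begin{theorem}\label{thm1}
A value on $\CG^N$ satisfies \ax{E}, \ax{A}, \ax{SWU}, \MBU, \ax{IAG} and \ax{N} if and only if it is the Owen value.
\end{theorem}

\begin{proof}
\emph{Existence}. Only \ax{IAG} remains to be checked. Let $v,w,B$ be as in that axiom. In an admissible ordering, the marginal contributions of the members of a union add up to a marginal contribution of that union in the quotient game. So $Ow$ gives each null union a total of zero. By \ax{E} and \ax{SBU}, the non-null unions share $v(N)$ equally. By \ax{N} and \ax{SWU}, the null members of $B$ get zero and the others share the total of $B$ equally. The same description, with the same data, holds for $w$.

\emph{Uniqueness}. Suppose that $\varphi$ satisfies the axioms and differs from $Ow$ for some partition $\B$. By \ax{A}, some game $v=\alpha u_T$ is a counterexample with this partition. Choose one with $|T|$ as large as possible. By \ax{N}, $\alpha\ne0$. The non-necessary players are therefore those outside $T$. They are null, so \ax{N} shows that Lemma \ref{lem:sign} applies. Take $i,j,k$ from that lemma and put $w=\alpha u_{T\cup\{k\}}$.

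Since $j\in T$ and $k\in B(j)$, the games $v$ and $w$ have the same quotient game, namely $\alpha$ times the unanimity game of the unions that meet $T$. Since $k\notin B(i)$, they have the same non-null members of $B(i)$. In any multiple of a unanimity game, the non-null players are necessary and hence pairwise mutually dependent. Thus \ax{IAG} applies to $B(i)$ and gives $d_i(w)=d_i(v)\ne0$. As $k\notin T$, this contradicts the choice of $T$.
\end{proof}

For the second theorem we again make $k$ necessary, this time in an arbitrary game.

\begin{theorem}\label{thm2}
A value on $\CG^N$ satisfies \ax{E}, \ax{SWU}, \MBU{} and \IUM{} if and only if it is the Owen value.
\end{theorem}

\begin{proof}
\emph{Existence}. Every term in \eqref{eq:owen} is an inter-unions marginal contribution of $i$, so $Ow$ satisfies \IUM. The other axioms were noted above.

\emph{Uniqueness}. Suppose that $\varphi\ne Ow$ satisfies the axioms, and hence \ax{ET} and \ax{M}. Take a minimal counterexample $(N,v,\B)$. By Lemma \ref{lem:min}, we can choose $i,j,k$ as in Lemma \ref{lem:sign}. Define
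\[
w(S)=\begin{cases}v(S),&k\in S,\\0,&k\notin S.\end{cases}
\]
Player $k$ and all necessary players of $v$ are necessary in $w$, so $d(w)=0$ by minimality.

If $S$ contains $B(j)$, then $k\in S$ and $w(S)=v(S)$. If $S$ is disjoint from $B(j)$, then $w(S)=0=v(S)$, because $j$ is necessary. As $B(j)\ne B(i)$, the inter-unions marginal contributions of $i$ involve only coalitions of these two kinds. So \IUM{} gives $d_i(v)=d_i(w)=0$, a contradiction.
\end{proof}

In the third theorem the player set varies, and we delete $k$ instead.

\begin{theorem}\label{thm3}
A value on $\CG$ satisfies \ax{E}, \UDM, \DMU{} and \ax{NPO} if and only if it is the Owen value.
\end{theorem}

\begin{proof}
\emph{Existence}. Since $Ow(v)-Ow(w)=Ow(v-w)$, applying \ax{SWU} and \MBU{} to $v-w$ gives \UDM{} and \DMU. Deleting a null player $h$ from an admissible ordering changes no other player's marginal contribution. Every admissible ordering of $N\setminus\{h\}$ arises in this way equally often: $|B(h)|$ times if $|B(h)|\ge2$, and $|\B|$ times otherwise. So \eqref{eq:owen} gives \ax{NPO}.

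\emph{Uniqueness}. Let $\varphi$ satisfy the axioms. We first derive \ax{N}, \ax{ET} and \ax{M}. If $h$ is null, then \ax{E} and \ax{NPO} give $\varphi_h(v)=v(N)-v(N\setminus\{h\})=0$; for $N=\{h\}$, \ax{E} alone suffices. This is \ax{N}. In particular all payoffs in the zero game vanish, so \UDM{} and \DMU{} with $w=0$ give \ax{ET}.

For \ax{M}, let $h$ be null in $v-w$. Add a player $l\in\mathcal U\setminus N$ to the union $B(h)$, and extend the games by $\bar v(S)=v(S\setminus\{l\})$ and $\bar w(S)=w(S\setminus\{l\})$. Then $l$ is null in $\bar v$ and $\bar w$. Both $h$ and $l$ are null, hence mutually dependent, in $\bar v-\bar w$. By \ax{NPO}, \ax{N} and \UDM,
\[
\varphi_h(v)=\varphi_h(\bar v)-\varphi_l(\bar v)=\varphi_h(\bar w)-\varphi_l(\bar w)=\varphi_h(w).
\]

Now suppose that $\varphi\ne Ow$, and take a minimal counterexample $(N,v,\B)$ in $\CG$. By Lemma \ref{lem:min}, we can choose $j,k$ as in Lemma \ref{lem:sign}. Define $w(S)=v(S\setminus\{k\})$. By Observation \ref{ob:vh}, both $j$ and $k$ are necessary in $v-w=v^k$. They share a union, so \UDM{} gives
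\[
d_j(v)-d_k(v)=d_j(w)-d_k(w).
\]
Here $d_k(v)=0$ by Lemma \ref{lem:min}, and $d_k(w)=0$ because $k$ is null in $w$. Hence, by \ax{NPO},
\[
d_j(N\setminus\{k\},v,\B_{|N\setminus\{k\}})=d_j(w)=d_j(v)\ne0.
\]
Necessary players remain necessary when the non-necessary player $k$ is deleted. So this counterexample has fewer non-necessary players than $(N,v,\B)$, a contradiction.
\end{proof}

\begin{remark}
The uniqueness proofs of Theorems \ref{thm1} and \ref{thm2} use \ax{SWU} and \MBU{} only through \ax{ET}. Both theorems therefore remain true when these two axioms are replaced by \ax{ET}.
\end{remark}

\section{Conclusions}\label{sec:con}

The three characterizations of \citet{HSZ} hold for a common reason. In a smallest counterexample, only necessary players can be paid differently from the Owen value. Efficiency and equal treatment then force one of these players to share a union with a non-necessary player. Invariance across games and super inter-unions marginality each allow the latter player to be made necessary, while differential marginality and null player out allow that player to be deleted. In each case the result is a smaller counterexample.

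\end{document}
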